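\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\def\A{{\bf A}} \def\B{{\bf B}} \def\C{{\bf C}} \def\F{{\bf F}}
\def\G{{\bf G}} \def\I{{\bf I}} \def\K{{\bf K}} \def\M{{\bf M}}
\def\PP{{\bf P}} \def\Q{{\bf Q}} \def\R{{\bf R}} \def\U{{\bf U}}
\def\W{{\bf W}} \def\X{{\bf X}} \def\Z{{\bf Z}}
\def\cc{{\bf c}} \def\g{{\bf g}} \def\h{{\bf h}} \def\rr{{\bf r}}
\def\u{{\bf u}} \def\v{{\bf v}} \def\x{{\bf x}} \def\z{{\bf z}}
\def\0{{\bf 0}}
\def\Pii{\boldsymbol{\Pi}} \def\Ph{\boldsymbol{\Phi}}
\def\RB{{\mathbb R}} \def\EB{{\mathbb E}}
\def\OM{{\mathcal O}} \def\SM{{\mathcal S}}
\def\range{\mathrm{range}}

\title{Gap-Independent Analysis of the Block Lanczos Method\\ Beyond the Block Size}
\author{Claude}
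\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The randomized block Lanczos method is a standard way to compute the truncated
singular value decomposition (SVD). Wang, Zhang, \& Zhang (2015) showed that with
block size $p$, about $\epsilon^{-1/2}\log n$ iterations give a rank $k$
approximation with squared spectral error $\sigma_{k+1}^2+\epsilon\sigma_{p+1}^2$.
Later analyses exploit singular values beyond the block size, but they depend on
spectral gaps. This paper shows that for every matrix, every $\ell\ge p$, and every
fixed $\rho>0$, the error is at most $\sigma_{k+1}^2+\epsilon\sigma_{\ell+1}^2$ after
$(2+\rho)\ell/p+\OM(\epsilon^{-1/2}\log n)$ iterations, with high probability and
for all $k\le p$ at once. Thus the excess error is governed by the singular value at
nearly half the dimension of the Krylov subspace. This paper also proves that one
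half is the best possible fraction, and it establishes the corresponding upper and
lower bounds for warm starts.
\end{abstract}

\section{Introduction}\label{sec:intro}

The truncated SVD of a large matrix is usually computed by the power method or the
block Lanczos method. Among the error bounds for these methods, the gap-independent
ones are of particular value, because they hold however the singular values are
clustered.

Let $\M\in\RB^{m\times n}$ have singular values $\sigma_1\ge\sigma_2\ge\cdots$, let
$k$ be the target rank, and let $\X\in\RB^{m\times p}$ ($k\le p\le m$) be the starting
block. In $d$ iterations the block Lanczos method finds an orthonormal basis $\Q$ of
the range of
\begin{equation}\label{eq:K}
\K=\big[\X,\;(\M\M^T)\X,\;\cdots,\;(\M\M^T)^d\X\big],
\end{equation}
and it returns $\widehat\M_k=\Q(\Q^T\M)_k$, where $(\cdot)_k$ is the rank $k$
truncated SVD. Musco \& Musco \cite{MM15} proved that for Gaussian $\X$ and
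$d=\OM(\epsilon^{-1/2}\log n)$ the squared spectral error is at most
$\sigma_{k+1}^2+\epsilon\sigma_{k+1}^2$. Wang, Zhang, \& Zhang
\cite[Theorem 3.1]{WZZ15} showed that, at the same cost, $\range(\K)$ contains a rank
$k$ approximation with error $\sigma_{k+1}^2+\epsilon\sigma_{p+1}^2$. They also gave a
$(1+\epsilon)\sigma_{k+1}^2$ bound for warm starts.

The order $\epsilon^{-1/2}\log n$ is now known to be necessary \cite{BN23}. This leaves
the question of which singular value should multiply $\epsilon$. The index $p+1$ is
natural for the power method, which keeps $p$ vectors. The block Lanczos method keeps
$p(d+1)$ vectors, so one may hope for a much larger index. The difference matters when
$\M$ is a strong signal of rank greater than $p$ plus weak noise. Then $\sigma_{p+1}$
is at the level of the signal, whereas a later singular value is at the level of the
noise.

This paper determines the right index.
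\begin{itemize}
\item For a random start, we prove the bound $\sigma_{k+1}^2+\epsilon\sigma_{\ell+1}^2$
after $(2+\rho)\ell/p+\OM(\epsilon^{-1/2}\log n)$ iterations. With the same order of
iterations as in \cite{MM15,WZZ15}, the index therefore grows from $p$ to order
$p\,\epsilon^{-1/2}\log n$. The bound holds for the computed matrices $\widehat\M_k$ and
for the computed singular values.
\item For a warm start, we prove the same spectral norm bound after
$2(\ell-k)+\OM(\epsilon^{-1/2}\log(2+\beta))$ iterations, where $\beta$ bounds the tangent
of the initial angle.
\item We prove that the leading constant $2$ is optimal in both cases. Beyond half the
Krylov dimension, the random-start bound fails for every $\epsilon$, however large.
\end{itemize}

Section~\ref{sec:prelim} fixes the notation, and Section~\ref{sec:main} states the
results and compares them with earlier work. Sections~\ref{sec:init} and~\ref{sec:conv}
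prove the upper bounds, the former treating the random start and the latter the
convergence. Section~\ref{sec:lower} proves the lower bounds. The appendices contain
the auxiliary proofs.

\section{Preliminaries}\label{sec:prelim}

We work in exact arithmetic. The letter $C$ denotes an absolute constant that may change
between occurrences, $\|\cdot\|$ is the Euclidean or spectral norm, and
$\log^{\pm}x=\max\{\pm\log x,0\}$.

\subsection{Elementary Matrix Algebra}

Let $\A=\M\M^T=\sum_{i=1}^m\lambda_i\u_i\u_i^T$ be the eigenvalue decomposition, where
$\lambda_i=\sigma_i^2$ and $\sigma_i=0$ for $i>\min\{m,n\}$. Write
$\U_k=[\u_1,\cdots,\u_k]$ and $\U_{-k}=[\u_{k+1},\cdots,\u_m]$. For $\X$ of full column
rank, the principal angle used in \cite{WZZ15} is given by
\[
\tan\theta_k(\U_k,\X)=\min_{\dim\mathcal W=k}\;\max_{\0\ne\cc\in\mathcal W}
\frac{\|\U_{-k}^T\X\cc\|}{\|\U_k^T\X\cc\|}.
\]
If this is at most $\beta<\infty$, then $\U_k^T\X$ maps the optimal $\mathcal W$ onto
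$\RB^k$. Hence
\begin{equation}\label{eq:graph}
\range(\U_k+\U_{-k}\W)\subset\range(\X)\quad\text{for some $\W$ with }\|\W\|\le\beta .
\end{equation}

Let $\hat\lambda_j=\sigma_j^2(\Q^T\M)\le\lambda_j$ be the Ritz values. We have
$\|\M-\widehat\M_k\|_F^2=\sum_i\lambda_i-\sum_{j\le k}\hat\lambda_j$, and Weyl's inequality
gives $\sigma_i(\M-\widehat\M_k)\ge\sigma_{i+k}$. Subtracting the terms with $i\ge2$ yields
an inequality of Gu \cite[Theorem 3.4]{Gu15}:
\begin{equation}\label{eq:gu}
\|\M-\widehat\M_k\|^2\;\le\;\lambda_{k+1}+\sum_{j\le k}(\lambda_j-\hat\lambda_j).
\end{equation}

\subsection{Chebyshev Polynomials and Matrix Filters}\label{sec:filters}

Let $T_q$ be the Chebyshev polynomial of degree $q$. For $0<r\le1/2$ we put
\[
\chi_{r,q}(y)=T_q\Big(\frac{1+r-2y}{1-r}\Big)\Big/\,T_q\Big(\frac{1+r}{1-r}\Big).
\]
The following standard facts are verified in Appendix~\ref{app:cheb}.

\begin{lemma}\label{lem:cheb}
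Let $0<r\le 1/2$ and $0<\delta\le1/5$.
\begin{enumerate}
\item[(i)] $\chi_{r,q}(0)=1$, $|\chi_{r,q}|\le1$ on $[0,1]$, and
$|\chi_{r,q}|\le2e^{-2q\sqrt r}$ on $[r,1]$.
\item[(ii)] $\chi_{r,q}$ is convex on $(-\infty,r]$.
\item[(iii)] If a matrix polynomial $\F$ of degree at most $q$ satisfies $\|\F\|\le\zeta$ on
$[\delta,1]$, then $\|\F(y)\|\le\zeta(5y)^q$ for $y\ge1$.
\end{enumerate}
\end{lemma}

Fix $\delta\in(0,1/5]$ and $\zeta\in(0,1/2]$. A \emph{constraint} is a pair $(y_i,\g_i)$,
consisting of a node $y_i\ge1$ and a vector $\g_i\in\RB^p$. A \emph{filter} for a finite
family $\SM$ of constraints is a polynomial $\F(y)$ with coefficients in $\RB^{p\times p}$
such that
\[
\F(0)=\I_p,\qquad \|\F(y)\|\le\zeta\ \text{ on }[\delta,1],\qquad
\g_i^T\F(y_i)=\0\ \text{ for all }(y_i,\g_i)\in\SM .
\]
Let $q(\SM)$ be the least degree of a filter. By Lemma~\ref{lem:cheb}, $q(\emptyset)$ is
finite. The second condition bounds the coefficients of filters of a given degree. So each
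set $\{q(\SM)\le t\}$ is closed in the variables $\g_i$, and $q(\SM)$ is measurable.

\begin{lemma}\label{lem:lip}
If $\SM'$ is $\SM$ with one more constraint, then $q(\SM)\le q(\SM')\le q(\SM)+1$.
\end{lemma}

\begin{proof}
Every filter for $\SM'$ is a filter for $\SM$. Conversely, let $\F$ be a filter for $\SM$,
let $(y_0,\g_0)$ be the new constraint, and let $\Pii$ be the orthogonal projector onto the
span of $\F(y_0)^T\g_0$. The factor $\I_p-(y/y_0)\Pii$, which is a polynomial analogue of a
Blaschke--Potapov factor, has norm at most one on $[0,1]$. Hence
$\F(y)(\I_p-(y/y_0)\Pii)$ is a filter for $\SM'$.
\end{proof}

\section{Main Results}\label{sec:main}

Section~\ref{sec:main:upper} gives the upper bounds, Section~\ref{sec:main:compare} relates
them to the literature, and Section~\ref{sec:main:lower} gives the lower bounds.

\subsection{Gap-Independent Bounds}\label{sec:main:upper}

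In the next theorem $\ell$ is a parameter of the analysis only, and the algorithm is
unchanged. The choices $\ell=p$ (random start) and $\ell=k$ (warm start) give the error
bounds of \cite{WZZ15}.

\begin{theorem}[Block Lanczos]\label{thm:main}
Let $\M\in\RB^{m\times n}$ be arbitrary, $\epsilon\in(0,1]$, and $\K$ be as in \eqref{eq:K}.
\begin{itemize}
\item {\bf (Random Start)} For every $\rho\in(0,1]$ there is a constant $C_\rho\ge2$,
depending only on $\rho$, with the following property. Let $\X$ be standard Gaussian,
$\ell\ge p$, $\eta\in(0,1/2]$, and
\begin{equation}\label{eq:drandom}
d\;\ge\;(2+\rho)\,\frac{\ell}{p}+\frac{C_\rho}{\sqrt\epsilon}\,\log\frac n\eta .
\end{equation}
Then with probability at least $1-\eta$, for all $k=1,\cdots,p$,
\[
\|\M-\widehat\M_k\|^2\le\sigma_{k+1}^2+\epsilon\sigma_{\ell+1}^2
\qquad\text{and}\qquad
\sigma_k^2-\sigma_k^2(\Q^T\M)\le\epsilon\sigma_{\ell+1}^2 .
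\]
\item {\bf (Warm Start)} Let $\X$ have full column rank, $\tan\theta_k(\U_k,\X)\le\beta$,
$\ell\ge k$, and
\begin{equation}\label{eq:dwarm}
d\;\ge\;2(\ell-k)+2+\sqrt{5/\epsilon}\,\log(4+2\beta).
\end{equation}
Then some $\C\in\RB^{m\times k}$ with $\range(\C)\subset\range(\K)$ satisfies
\[
\|\M-\C\C^\dag\M\|^2\le\sigma_{k+1}^2+\epsilon\sigma_{\ell+1}^2 .
\]
\end{itemize}
\end{theorem}

\begin{proof}
If $\sigma_{\ell+1}>0$, scale $\M$ so that $\sigma_{\ell+1}=1$. Then apply
Theorem~\ref{thm:random} with $\epsilon/2$ in place of $\epsilon$, or
Theorem~\ref{thm:warm}. If $\sigma_{\ell+1}=0$, those theorems apply to every multiple of
$\M$, so the claims hold with any positive excess error. Let this excess tend to zero. For a
random start the events are nested, and for a warm start the $k$ dimensional subspaces of
$\range(\K)$ form a compact set.
\end{proof}

We can also express the random-start bound in terms of a given number of iterations.

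\begin{corollary}\label{cor:half}
Let $\X$ be standard Gaussian, $\rho\in(0,1/4]$, $\eta\in(0,1/2]$,
$d\ge\rho^{-1}C_\rho\log(n/\eta)$, and $\ell=\lfloor(\frac12-\rho)pd\rfloor$. With
probability at least $1-\eta$, for all $k\le p$,
\[
\|\M-\widehat\M_k\|^2\;\le\;\sigma_{k+1}^2+
\Big(\frac{C_\rho\log(n/\eta)}{\rho\,d}\Big)^2\sigma_{\ell+1}^2 .
\]
\end{corollary}

\begin{proof}
We have $d\ge4$, so $\ell\ge p$, and also $(2+\rho)\ell/p\le(1-\rho)d$. Thus
\eqref{eq:drandom} holds when $\epsilon$ is the coefficient of $\sigma_{\ell+1}^2$ above.
\end{proof}

\subsection{Comparisons to the Existing Bounds}\label{sec:main:compare}

Table~\ref{tab:compare} lists the gap-independent bounds at a common cost. Applied with
target rank $p$, the per-vector guarantee of \cite{MM15} also bounds the errors of the Ritz
values by $\epsilon\sigma_{p+1}^2$. Tropp \& Webber \cite{TW23} obtained gap-independent
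bounds with small explicit constants, relative to the best approximation of a rank below the
block size. We know of no earlier gap-independent bound for this method in which the index
of the excess term grows with $d$.

\begin{table}[ht]
\centering
\caption{Squared spectral error of the rank $k$ approximation for a Gaussian block of size $p$.}
\label{tab:compare}
\medskip
\begin{tabular}{lccc}
\hline
 & \#iterations & error & index $\ell$\\
\hline
Musco \& Musco \cite{MM15} & $\OM(\epsilon^{-1/2}\log n)$ &
$\sigma_{k+1}^2+\epsilon\sigma_{\ell+1}^2$ & $k$\\
Wang, Zhang, \& Zhang \cite{WZZ15} & $\OM(\epsilon^{-1/2}\log n)$ &
$\sigma_{k+1}^2+\epsilon\sigma_{\ell+1}^2$ & $p$\\
this work & $\OM(\epsilon^{-1/2}\log n)$ &
$\sigma_{k+1}^2+\epsilon\sigma_{\ell+1}^2$ & $p\lceil\epsilon^{-1/2}\log n\rceil$\\
\hline
\end{tabular}
\end{table}

The closest work reaches an index $\ell>p$ by means of gaps. Yuan, Gu, \& Li \cite{YGL18}
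and Meyer, Musco, \& Musco \cite{MMM24} proved bounds of this kind, which depend on the
spacing of the leading singular values. Chen, Epperly, Meyer, Musco, \& Rao
\cite[Theorem 3.8]{CEMMR25} obtained $(1+\epsilon)$ relative error with
\[
d=\OM\Big(\frac{\ell}{p\sqrt{\mathrm{gap}}}\log\frac{\kappa_\ell}{\Delta_\ell}
+\frac1{\sqrt{\mathrm{gap}}}\log\frac{n}{\eta\epsilon}\Big),
\qquad \mathrm{gap}=1-\frac{\sigma_\ell^2}{\sigma_k^2},
\]
when $p$ divides $\ell$. Here $\kappa_\ell$ and $\Delta_\ell$ are a condition number and the
smallest relative gap of the leading $\ell$ eigenvalues. Kressner \& Shao \cite{KS26} bounded
the angle to the leading invariant subspace using only gaps of order $p$, with the optimal
exponent and a prefactor exponential in $\ell$. These bounds degenerate when $p+1$ of the
leading $\ell$ singular values coalesce. Randomly perturbing the input restores the gaps
\cite{MMM24,CEMMR25}, but then $\ell/p$ is multiplied by a logarithm of the dimension and the
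condition number. The count \eqref{eq:drandom} does not involve the spectrum at all. Unlike
those papers, we require $k\le p$, without which no gap-independent bound is possible.

For warm starts, the new feature of \eqref{eq:dwarm} is the index $\ell$. It also lacks the
$\log(1/\epsilon)$ factor of \cite{WZZ15}, but we make no claim of novelty for that; see
\cite{TW23,HMWW26} for bounds without this factor.

\subsection{Lower Bounds}\label{sec:main:lower}

We say that $\K$ \emph{fails} if
\[
\|\M-\Q\Q^T\M\|^2>\sigma_{k+1}^2+\epsilon\sigma_{\ell+1}^2 .
\]
In that case no matrix with columns in $\range(\K)$, of any rank, attains the spectral norm
bound of Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:lower}
Let $1\le k\le p$, $\ell\ge k$, and $d\ge0$.
\begin{enumerate}
\item[(i)] If $d<2\ell/p-2$ and $n\ge2\ell$, then for every $\epsilon>0$ there is an
$n\times n$ matrix for which a Gaussian start fails with probability at least $0.99$.
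\item[(ii)] The same conclusion holds for $\epsilon\in(0,1]$ if $n\ge C(p/\epsilon)^4$ and
$d\le\log n/(12\sqrt\epsilon)$.
\item[(iii)] If $d<2(\ell-k)$, then for all $\epsilon,\beta>0$ there are $\M$ and $\X$ with
$\tan\theta_k(\U_k,\X)\le\beta$ for which $\K$ fails.
\end{enumerate}
\end{theorem}

Fix $p$ and $\epsilon$, take $n=2\ell$, and let $\ell\to\infty$. Part (i) then shows that
$2+\rho$ in \eqref{eq:drandom} cannot be replaced by a constant below $2$. Likewise,
$\frac12-\rho$ in Corollary~\ref{cor:half} cannot be replaced by a constant above $\frac12$.
Part (ii) is essentially due to Bakshi \& Narayanan \cite{BN23}, and we include it because
its proof is short. Together with Theorem~\ref{thm:main}, the two parts show that
$\Theta(\ell/p+\epsilon^{-1/2}\log n)$ iterations are necessary and sufficient when
$\ell\ge p$ and $n\ge\max\{2\ell,C(p/\epsilon)^4\}$.

The power method admits no such improvement. Let $\M$ have rank $p+1$, with
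$\sigma_1>\sigma_2=\cdots=\sigma_{p+1}$. The normal to $\range(\A^t\X)$ in $\range(\M)$
almost surely has a nonzero component along $\u_1$. So the squared error exceeds
$\sigma_{k+1}^2$ for every $t\ge1$, although $\sigma_{p+2}=0$.

\section{Analysis of Random Initialization}\label{sec:init}

By Lemma~\ref{lem:lip}, an arbitrary constraint costs at most one degree. This section shows
that a Gaussian constraint costs about $1/p$ of a degree. No separation between the nodes is
needed.

\begin{theorem}\label{thm:init}
Let $\SM=\{(y_i,\g_i)\}_{i=1}^N$, where the nodes $y_i\ge1$ are fixed and the
$\g_i\in\RB^p$ are independent standard Gaussian vectors. Let $\omega=\frac1p\sum_i1/y_i$,
$\kappa\in(0,1/2]$, and $\eta\in(0,1)$. With probability at least $1-\eta$,
\[
q(\SM)\;\le\;(1+C\kappa)\frac Np+\frac{C\omega}{\kappa}
+\frac{C}{\kappa\sqrt\delta}\log\frac{N+p}{\zeta\eta}.
\]
\end{theorem}

We first satisfy the constraints exactly with degree $N/p$. We then damp the interpolant on
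$[\delta,1]$, which bounds $\EB\,q(\SM)$. Finally we pass from the expectation to a tail bound.

\subsection{Exact Interpolation}

The next proof uses that a block Krylov determinant is linear in each Gaussian row and is not
identically zero. Both facts are also used by Kressner \& Shao \cite{KS26}, who estimate
moments of the determinant. We instead compare the expected logarithms of two determinants
directly, which avoids losing a constant factor per row. Recall that $\log|f|$ is integrable
under a Gaussian measure for every nonzero polynomial $f$.

\begin{lemma}\label{lem:interp}
In Theorem~\ref{thm:init}, suppose that $N=ps$ for an integer $s\ge1$ and that no node occurs
more than $p$ times. Put $a_i=1/y_i$ and $c(y)=\max\{1,|1-a_1y|,\cdots,|1-a_Ny|\}$. Almost
surely there is a matrix polynomial $\PP$ of degree at most $s$ with
\[
\PP(0)=\I_p,\qquad\g_i^T\PP(y_i)=\0\ \text{ for all }i,\qquad
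\det\PP(y)=\prod_{i=1}^N(1-a_iy).
\]
For every real $y$ that is not a node, it satisfies
\[
\EB\log\|\PP(y)\|\;\le\;\log(45N^3)+s\log c(y).
\]
\end{lemma}

\begin{proof}
(1) \emph{Existence.} Let $\mathcal V$ be the space of $\RB^p$ valued polynomials of degree
less than $s$. Define $E:\mathcal V\to\RB^N$ by $(E\rr)_i=\g_i^T\rr(a_i)$, and let
$D(\g_1,\cdots,\g_N)$ be its determinant in the monomial basis. Then $D$ is linear in each
argument, and for every $p\times p$ matrix $\B$,
\begin{equation}\label{eq:homog}
D(\B^T\g_1,\cdots,\B^T\g_N)=(\det\B)^s\,D(\g_1,\cdots,\g_N).
\end{equation}
Sort the nodes and let the $\g_i$ run cyclically through the coordinate vectors. Then $\pm D$
is a product of $p$ Vandermonde determinants, each with distinct nodes. So $D$ is a nonzero
polynomial, and $E$ is almost surely invertible.

Hence there is a unique $\R(z)=z^s\I_p+(\text{lower order terms})$ with $\g_i^T\R(a_i)=\0$ for
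all $i$. If a node occurs $j\le p$ times, its $j$ vectors are linearly independent, so
$\det\R$ vanishes there to order at least $j$. Since $\det\R$ is monic of degree $N$, it equals
$\prod_i(z-a_i)$. We take $\PP(y)=y^s\R(1/y)$.

(2) \emph{A determinant identity.} Let $\u,\x\in\RB^p$ satisfy $\x^T\u=1$. Put $\Pii=\u\x^T$
and $\B_i=\I_p-ya_i\Pii$. We claim that
\begin{equation}\label{eq:ratio}
D(\B_1^T\g_1,\cdots,\B_N^T\g_N)=D(\g_1,\cdots,\g_N)\cdot\x^T\PP(y)\u .
\end{equation}
Define $L:\mathcal V\to\mathcal V$ by $(L\rr)(z)=z\rr(z)-\R(z)\rr_{s-1}$, where $\rr_{s-1}$ is
the coefficient of $z^{s-1}$. Then $(EL\rr)_i=a_i\g_i^T\rr(a_i)$. So the left side of
\eqref{eq:ratio} is the determinant of $E(\mathrm{Id}-yL\Pii)$. By Sylvester's determinant
identity, $\det(\mathrm{Id}-yL\Pii)=\det(\mathrm{Id}-yL_0)$, where $L_0$ acts on scalar
polynomials of degree less than $s$ by
\[
L_0f=\x^TL(f\u)=zf(z)-\big(\x^T\R(z)\u\big)f_{s-1}.
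\]
This is the companion operator of the monic polynomial $\x^T\R(z)\u$. Therefore
$\det(\mathrm{Id}-yL_0)=y^s\x^T\R(1/y)\u$, which proves \eqref{eq:ratio}.

(3) \emph{Comparison of the rows.} Let $t=1/(2N)$, and fix $\u,\v$ with $\|\u\|=1$ and
$\|\v\|\le1$. Put $\x_0=\u+t\v$ and $\x=\x_0/(\x_0^T\u)$. Write $c=c(y)$ and
\[
\B=\gamma\,(\I_p-\Pii+c\,\Pii),\qquad \gamma=\Big(\frac{1+t}{1-t}\Big)^{1/2}.
\]
Split any $\h\in\RB^p$ into $\h_1=\Pii\h$ and $\h_0=\h-\h_1$. Since $\x_0^T\h_0=0$, we have
$|\u^T\h_0|\le t\|\h_0\|$, and so $|\h_0^T\h_1|\le t\|\h_0\|\|\h_1\|$. Consequently
\begin{equation}\label{eq:dominate}
\|\B_i\h\|^2=\|\h_0+(1-a_iy)\h_1\|^2\le(1+t)\big(\|\h_0\|^2+c^2\|\h_1\|^2\big)
\le\|\B\h\|^2 .
\end{equation}
The matrices $\B$ and $\B_i$ are invertible, because $y$ is not a node.

Now replace $\B_i$ by $\B$ on the left side of \eqref{eq:ratio}, one index at a time. With the
other arguments fixed, the determinant has the form $\g_i^T\B_i\h$. Its expected log modulus
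over $\g_i$ is $\log\|\B_i\h\|$ plus an absolute constant. By \eqref{eq:dominate}, no
replacement decreases $\EB\log|D|$. After all the replacements, \eqref{eq:homog} applies with
$(\det\B)^s=\gamma^Nc^s\le2c^s$. Thus
\begin{equation}\label{eq:entry}
\EB\log|\x^T\PP(y)\u|\le\log2+s\log c .
\end{equation}

(4) \emph{From bilinear forms to the norm.} Let $V$ be one coordinate of a uniform point in the
unit ball of $\RB^p$. The ball contains the double cone over its equatorial section, so the
density of $V$ is at most $p/2$. Among variables with such a density, the expected log modulus
is least for the uniform law on $[-1/p,1/p]$. Hence $\EB\log|b+V|\ge-\log(ep)$ for all real $b$.

Fix $\PP=\PP(y)$, which is nonsingular. Draw $\u$ uniformly from the unit sphere and,
independently, $\v$ uniformly from the unit ball. Then
\[
\EB_\v\log|\x_0^T\PP\u|\ge\log\frac{t\|\PP\u\|}{ep},
\qquad
\EB_\u\log\|\PP\u\|\ge\log\frac{\|\PP\|}{ep}.
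\]
For the second inequality, keep only the component of $\u$ along the top right singular vector
of $\PP$; its modulus stochastically dominates $|V|$. Since $0<\x_0^T\u\le3/2$, we obtain
\[
\EB_{\u,\v}\log|\x^T\PP\u|\ge\log\|\PP\|-\log(3e^2Np^2).
\]
Finally, average \eqref{eq:entry} over $\u$ and $\v$. Fubini's theorem applies, because
$|\x^T\PP\u|\le3\|\PP\|$ and the entries of $\PP$ are rational functions of the $\g_i$. The
lemma follows from $6e^2Np^2\le45N^3$.
\end{proof}

\subsection{The Expected Degree of a Filter}

\begin{lemma}\label{lem:mean}
In the setting of Theorem~\ref{thm:init},
\[
\EB\,q(\SM)\;\le\;(1+C\kappa)\frac Np+\frac{C\omega}{\kappa}
+\frac{C}{\kappa\sqrt\delta}\log\frac{N+p}{\zeta}.
\]
\end{lemma}

\begin{proof}
Almost surely, $p$ constraints at a common node force a filter to vanish there. So we may
discard all but $p$ constraints at each node. We then add independent Gaussian constraints at
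new distinct nodes until there are $ps$ constraints, where $s=\lfloor N/p\rfloor+1$. We take
the new nodes so large that $\frac1p\sum_ia_i\le\omega+1$. A filter for the new family is
almost surely a filter for $\SM$.

Let $\PP$ be the interpolant of Lemma~\ref{lem:interp} for the new family. Put
$\psi(t)=\log^+\|\PP(t)\|$ and $\Lambda=\log(45(N+p)^3)$. Since
$\|\PP(t)\|\ge|\det\PP(t)|^{1/p}$, that lemma gives, for all but finitely many $t$,
\begin{equation}\label{eq:psi}
\EB\,\psi(t)=\EB\log\|\PP(t)\|+\EB\log^-\|\PP(t)\|
\le\Lambda+s\log c(t)+\frac1p\sum_i\log^-|1-a_it| .
\end{equation}
For $0<r\le1/2$ let $H_r=\max_{y\in[r,2r]}\psi(y)$. Lemma~\ref{lem:poisson} states that
\begin{equation}\label{eq:H}
H_r\le\frac1{\kappa r}\int_0^{4r}\psi(t)\,dt+7\kappa\int_\RB\frac{r\,\psi(t)}{r^2+t^2}\,dt .
\end{equation}

We bound the two integrals using \eqref{eq:psi}. On $[0,4r]\subset[0,2]$ we have $c(t)=1$.
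Moreover $\int_0^b\log^-|1-x|\,dx\le8b^2$ for all $b\ge0$, because this integral is at most
$b^2$ for $b\le1/2$ and never exceeds $2$. So the first integral has expectation at most
$4r\Lambda+128r^2(\omega+1)$.

For the second integral, Poisson's formula gives
\[
\frac1\pi\int_\RB\frac{r\log|1-a_it|}{r^2+t^2}\,dt=\frac12\log(1+a_i^2r^2)\ge0 .
\]
Against this kernel, the integral of $\log^-|1-a_it|$ is therefore at most that of
$\log^+|1-a_it|$. Both $\log^+|1-a_it|$ and $\log c(t)$ are at most
$\log(1+|t|)\le\frac43|t|^{3/4}$. So the second integral has expectation at most
$\pi\Lambda+Csr^{3/4}$. Altogether,
\begin{equation}\label{eq:EH}
\EB H_r\le C\Big(\frac{\Lambda+\omega r}{\kappa}+\kappa sr^{3/4}\Big).
\end{equation}

Let $r_j=2^{-j}$ for $j=1,\cdots,\lceil\log_2(1/\delta)\rceil$, and define
\[
q_j=\Big\lceil\frac{H_{r_j}+\log(2/\zeta)}{2\sqrt{r_j}}\Big\rceil,
\qquad
\F(y)=\PP(y)\prod_j\chi_{r_j,q_j}(y).
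\]
The intervals $[r_j,2r_j]$ cover $[\delta,1]$. On the $j$-th interval, Lemma~\ref{lem:cheb}(i)
bounds the $j$-th factor by $\zeta e^{-H_{r_j}}$ and the other scalar factors by one. Thus $\F$
is a filter, of degree at most $s+\sum_jq_j$. Finally,
$\sum_jr_j^{-1/2}\le C\delta^{-1/2}$ and $\sum_jr_j^{1/4}\le C$, so \eqref{eq:EH} gives
\[
\EB\sum_jq_j\le C\Big(\frac{\Lambda+\log(2/\zeta)}{\kappa\sqrt\delta}
+\frac\omega\kappa+\kappa s\Big).
\]
The lemma follows from $s\le N/p+1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:init}}

By Lemma~\ref{lem:lip}, the function $f(\g_1,\cdots,\g_N)=q(\SM)$ is bounded, and it changes by
at most one when one argument changes. Let $\g_i'$ be independent copies of the $\g_i$, and let
$J$ contain each index independently with probability $\kappa$. Let $\SM^+$ be $\SM$ together
with the constraints $(y_i,\g_i')$, $i\in J$.

Replacing $\g_i$ by $\g_i'$ for some indices in $J$ produces a subfamily of $\SM^+$, whose least
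degree is at most $q(\SM^+)$. Lemma~\ref{lem:conc} therefore gives
$\log\EB e^{\kappa q(\SM)}\le\kappa\,\EB\,q(\SM^+)$. By Markov's inequality, with probability at
least $1-\eta$,
\[
q(\SM)\le\EB\,q(\SM^+)+\kappa^{-1}\log(1/\eta).
\]
Now apply Lemma~\ref{lem:mean} to $\SM^+$, conditionally on $J$. This family has at most $2N$
constraints, their expected number is $(1+\kappa)N$, and its value of $\omega$ is at most twice
that of $\SM$. The theorem follows. \qed

\section{Gap-Independent Convergence Bounds}\label{sec:conv}

Both proofs in this section center a filter of degree $q$ at a point $\mu$ and multiply it by a
power of $x/\mu$. The filter suppresses the eigenvalues slightly below $\mu$ and annihilates the
lower ones up to index $\ell$. It may be as large as $\zeta\mu^q$ on the remaining eigenvalues,
and the power cancels this growth. Doing so doubles the degree, which explains the constant $2$.
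Scalar polynomials that combine exact roots with a damping factor are classical for conjugate
gradients \cite{AL86}, and they were used for low-rank approximation in \cite{BN23}.

\subsection{Random Start}

The next lemma, proved in Appendix~\ref{app:norm}, reduces the task to finding one trial vector
for each leading eigenvalue. The weights $\lambda_j-\lambda_i$ in it keep the ratio
$\sigma_j/\sigma_{\ell+1}$ out of the iteration count.

\begin{lemma}\label{lem:extract}
For $j\le p$ let $I_j=\{i>p:\lambda_i\le\lambda_j-\epsilon\}$. Suppose that for each $j\le p$
some $\v_j\in\range(\K)$ satisfies $\u_j^T\v_j=1$, $\u_i^T\v_j=0$ for all other $i\le p$, and
\begin{equation}\label{eq:trial}
\sum_{i\in I_j}(\lambda_j-\lambda_i)(\u_i^T\v_j)^2\le\epsilon/p^2 .
\end{equation}
Then for all $k\le p$,
\begin{equation}\label{eq:goal}
\lambda_k-\hat\lambda_k\le2\epsilon\qquad\text{and}\qquad
\|\M-\widehat\M_k\|^2\le\lambda_{k+1}+2\epsilon .
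\end{equation}
\end{lemma}

\begin{theorem}\label{thm:random}
Suppose that $\lambda_{\ell+1}\le1$ and that the random-start hypotheses of
Theorem~\ref{thm:main} hold with $C_\rho=\exp(C/\rho^2)$. Then with probability at least
$1-\eta$, \eqref{eq:goal} holds for all $k\le p$.
\end{theorem}

\begin{proof}
(1) \emph{Trivial cases.} We use $n$ only as a bound on the rank, so we may assume $n\le m$. If
$p\ge n$, then $\range(\A\X)=\range(\M)$ almost surely. If $d\ge n$, then $\range(\K)$ contains
the projection of $\range(\X)$ on each eigenspace of $\A$, since $\A$ has at most $n+1$ distinct
eigenvalues. Almost surely each such projection is the whole eigenspace or has dimension $p$. In
both cases $\hat\lambda_j=\lambda_j$ for $j\le p$, and \eqref{eq:gu} finishes the proof. So we
assume $p<n$ and $d<n$. Then $\epsilon\ge n^{-2}$ by \eqref{eq:drandom}. We may also assume
$\ell\le n$, because $\lambda_{n+1}=0$.

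The vectors $\g_i=\X^T\u_i$ are independent and standard Gaussian. By Markov's inequality,
\begin{equation}\label{eq:mass}
\sum_{i\le n}\|\g_i\|^2\le3np/\eta
\end{equation}
except with probability $\eta/3$.

(2) \emph{Choice of the scale.} Fix $j\le p$, and suppose first that $I_j\ne\emptyset$. Put
$\mu=\lambda_j>0$ and $\Delta_i=\mu-\lambda_i$. Let $\kappa$ be a sufficiently small absolute
multiple of $\rho$. Consider the scales $w=5\cdot2^b$ for $0\le b<\lceil\kappa^{-2}\rceil$, and let
\[
S_w=\{i:\ p<i\le\ell,\ \Delta_i>w\}.
\]
For each $i$, the sum of $w/\Delta_i$ over the scales $w<\Delta_i$ is at most $2$. So some scale
$w$, determined by the spectrum alone, satisfies $\sum_{i\in S_w}w/\Delta_i\le2\kappa^2\ell$.

Apply Theorem~\ref{thm:init} to the constraints $(\Delta_i/w,\g_i)$, $i\in S_w$, with
\[
\delta=\frac\epsilon w,\qquad\zeta^2=\frac{\epsilon\eta^3}{27\,w\,n\,p^5},
\]
and failure probability $\eta/(3p)$. Here $N\le\ell$ and $\omega\le2\kappa^2\ell/p$. We obtain a
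filter $\F$, depending only on the $\g_i$ with $i>p$, of degree
\[
q\le(1+C\kappa)\frac\ell p+\frac{C\sqrt w}{\kappa\sqrt\epsilon}\log\frac{wn}\eta .
\]
By the choice of $\kappa$ and $C_\rho$, we have $2q+1\le d$.

(3) \emph{The matrix polynomial.} Define
\[
\Ph(x)=\Big(\frac x\mu\Big)^{q+1}\F\Big(\frac{\mu-x}{w}\Big),
\]
so that $\Ph(\mu)=\I_p$ and $\Ph(0)=\0$. Each $i\in I_j$ falls into one of three cases.
\begin{itemize}
\item If $\Delta_i\le w$, then $\Delta_i/w\in[\delta,1]$, so
$\Delta_i\|\Ph(\lambda_i)\|^2\le w\zeta^2$.
\item If $\Delta_i>w$ and $i\le\ell$, then $\g_i^T\Ph(\lambda_i)=\0$.
\item If $\Delta_i>w$ and $i>\ell$, then $\lambda_i\le1$ and $1<\Delta_i\le\mu$.
Lemma~\ref{lem:cheb}(iii) and $w\ge5$ give
$\|\Ph(\lambda_i)\|\le\zeta\Delta_i^q\mu^{-q-1}\le\zeta/\mu$. So
$\Delta_i\|\Ph(\lambda_i)\|^2\le\zeta^2$.
\end{itemize}
The indices $i>n$ contribute nothing, because $\Ph(0)=\0$. Hence
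\begin{equation}\label{eq:Phi}
\sum_{i\in I_j}(\lambda_j-\lambda_i)\|\g_i^T\Ph(\lambda_i)\|^2\le w\zeta^2\sum_{i\le n}\|\g_i\|^2 .
\end{equation}
If $I_j=\emptyset$, we simply take $\Ph=\I_p$, and \eqref{eq:trial} is vacuous.

(4) \emph{The trial vector.} Condition on all the $\g_i$ with $i\ne j$, which determine $\Ph$.
Choose a unit vector $\cc\in\RB^p$ that solves the $p-1$ equations
$\g_i^T\Ph(\lambda_i)\cc=0$, $i\le p$, $i\ne j$. Then $\g_j^T\cc$ is standard normal, so
$|\g_j^T\cc|\ge\eta/(3p)$ except with probability $\eta/(3p)$. Write $\Ph(x)=\sum_tx^t\Ph_t$ and set
\[
\v_j=\frac1{\g_j^T\cc}\sum_{t=0}^d\A^t\X\Ph_t\cc\;\in\;\range(\K),
\qquad\text{so that}\qquad
\u_i^T\v_j=\frac{\g_i^T\Ph(\lambda_i)\cc}{\g_j^T\cc}.
\]
The first $p$ coordinates are as required in Lemma~\ref{lem:extract}. By \eqref{eq:mass} and
\eqref{eq:Phi}, the left side of \eqref{eq:trial} is at most
$w\zeta^2(3np/\eta)(3p/\eta)^2=\epsilon/p^2$. The total failure probability over all $j\le p$ is
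at most $\eta/3+2p\cdot\eta/(3p)=\eta$. The theorem now follows from Lemma~\ref{lem:extract}.
\end{proof}

\subsection{Warm Start}

For a warm start a scalar filter suffices, at the price of one degree per eigenvalue.

\begin{theorem}\label{thm:warm}
Suppose that $\lambda_{\ell+1}\le1$ and that the warm-start hypotheses of Theorem~\ref{thm:main}
hold. Then $\|\M-\C\C^\dag\M\|^2\le\lambda_{k+1}+\epsilon$ for some $\C\in\RB^{m\times k}$ with
$\range(\C)\subset\range(\K)$.
\end{theorem}

\begin{proof}
Put $\mu=\lambda_{k+1}+\epsilon$, $\delta=\epsilon/5$, $\zeta=1/(2+\beta)$, and
$y_i=(\mu-\lambda_i)/5$. Let $q_0=\lceil\log(2/\zeta)/(2\sqrt\delta)\rceil$ and $q=q_0+\ell-k$, and
define
\[
F(y)=\chi_{\delta,q_0}(y)\prod_{k<i\le\ell,\;y_i>1}\Big(1-\frac y{y_i}\Big),
\qquad
\phi(x)=\Big(\frac x\mu\Big)^qF\Big(\frac{\mu-x}5\Big).
\]
By \eqref{eq:dwarm}, $\phi$ has degree at most $2q\le d$. Also $|F|\le\zeta$ on $[\delta,1]$.

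We need two properties of $\phi$. First, $|\phi(\lambda_i)|\le\zeta$ for all $i>k$. Indeed
$y_i\ge\delta$, so this is clear when $y_i\le1$ or $i\le\ell$. Otherwise
Lemma~\ref{lem:cheb}(iii) gives
$|\phi(\lambda_i)|\le\zeta(\mu-\lambda_i)^q(\lambda_i/\mu)^q\le\zeta$.

Second, $x-\mu\le\epsilon\phi(x)^2$ for all $x$. Only $x>\mu$ needs an argument. We have
$\chi_{\delta,q_0}(\delta)\le1/2$ and $\chi_{\delta,q_0}(0)=1$, so convexity gives
$\chi_{\delta,q_0}(y)\ge1+|y|/(2\delta)$ for $y<0$. The other factors of $\phi(x)$ are at least one.
Thus $\phi(x)\ge1+(x-\mu)/(2\epsilon)$, and squaring gives the claim.

Let $\C=\phi(\A)(\U_k+\U_{-k}\W)$, with $\W$ as in \eqref{eq:graph}. Let $\z=\sum_iz_i\u_i$ be a unit
vector with $\C^T\z=\0$, that is, $\U_k^T\phi(\A)\z=-\W^T\U_{-k}^T\phi(\A)\z$. Then
\[
\sum_{j\le k}(\lambda_j-\mu)z_j^2\le\epsilon\sum_{j\le k}\phi(\lambda_j)^2z_j^2
\le\epsilon\beta^2\zeta^2\sum_{i>k}z_i^2\le\sum_{i>k}(\mu-\lambda_i)z_i^2 .
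\]
So $\z^T\A\z\le\mu$ for every such $\z$, which is the assertion.
\end{proof}

\section{Proof of the Lower Bounds}\label{sec:lower}

The three parts of Theorem~\ref{thm:lower} share one construction. Let $\A$ be diagonal and
$\M=\A^{1/2}$. Suppose that $\A$ has an entry $\lambda$, and groups of entries equal to distinct
numbers $x_1,\cdots,x_q$, where $q\ge d+1$. Let $\g^T$ be the row of $\X$ belonging to $\lambda$.
Let $\G_j$ consist of the rows belonging to $x_j$, and assume that it has full column rank. Let
$L_1,\cdots,L_q$ be the Lagrange polynomials of the nodes $x_j$, and put
$\xi_j=\|(\G_j^\dag)^T\g\|$.

\begin{lemma}\label{lem:witness}
We have $\|\M-\Q\Q^T\M\|^2>\mu$ whenever
\begin{equation}\label{eq:witness}
\lambda-\mu>\sum_{j=1}^q(\mu-x_j)L_j(\lambda)^2\xi_j^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $\z$ have entry $1$ at $\lambda$, block $-L_j(\lambda)(\G_j^\dag)^T\g$ at $x_j$, and zeros
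elsewhere. For $0\le t\le d$ we have $\z^T\A^t\X=(\lambda^t-\sum_jL_j(\lambda)x_j^t)\g^T=\0$. So
$\Q^T\z=\0$, and the squared error is at least $\z^T\A\z/\|\z\|^2$. Inequality \eqref{eq:witness}
says that this quotient exceeds $\mu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(i) Let $h=\lceil(d+1)/2\rceil$ and $q=2h$. The hypothesis gives $ph+1\le\ell$. For a small $b>0$
and a large $\gamma$, take
\[
\lambda=\gamma+b,\qquad x_j=\gamma+1-j,\qquad x_{h+j}=b^2j/h\qquad(j=1,\cdots,h).
\]
Give each $x_j$ multiplicity $p$, and pad with zeros to size $n\ge2ph+1$. Then
$\sigma_{k+1}^2\le\gamma$ and $\sigma_{\ell+1}^2\le b^2$. So it suffices to verify \eqref{eq:witness}
for $\mu=\gamma+\epsilon b^2$.

The law of the $\xi_j$ does not depend on $b$ or $\gamma$. Choose $\Xi$ so that $\max_j\xi_j\le\Xi$
with probability at least $0.99$. Fix $b$ and let $\gamma\to\infty$. For $j>h$ we have
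$L_j(\lambda)=\OM(1/\gamma)$, so $(\mu-x_j)L_j(\lambda)^2\to0$. For $j\le h$ we have
$L_j(\lambda)\to l_j(b)$, where the $l_j$ are the Lagrange polynomials of the nodes
$0,-1,\cdots,1-h$. Thus
\[
\Xi^2\sum_{j=1}^q(\mu-x_j)L_j(\lambda)^2\;\longrightarrow\;
\Xi^2\sum_{j=1}^h(j-1+\epsilon b^2)\,l_j(b)^2 .
\]
This limit is $\OM(b^2)$ as $b\to0$, because $l_j(0)=0$ for $j\ge2$. The left side of
\eqref{eq:witness} is $b-\epsilon b^2$. So on the event $\max_j\xi_j\le\Xi$, \eqref{eq:witness} holds
if we first take $b$ small and then $\gamma$ large.

(ii) We use the Chebyshev spectrum of \cite{BN23}. The Krylov subspaces are nested, so we may take
$d=\lceil\log n/(12\sqrt\epsilon)\rceil$. Let $\lambda=1+2\epsilon$ and $\mu=1+\epsilon$. Let the
$x_j$ be the $d+1$ extreme points of $T_d(2x-1)$ in $[0,1]$, each with multiplicity
$\nu=\lfloor(n-1)/(d+1)\rfloor$, and pad with zeros. Then
$\sigma_{k+1}^2+\epsilon\sigma_{\ell+1}^2\le\mu$.

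The numbers $L_j(\lambda)$ and $T_d(2x_j-1)$ have the same signs, so
\[
\sum_j|L_j(\lambda)|=T_d(1+4\epsilon)\le e^{3d\sqrt\epsilon}\le e^3n^{1/4}.
\]
The mean of the inverse Wishart law gives $\EB\xi_j^2=p/(\nu-p-1)$. If $n\ge C(p/\epsilon)^4$ with
$C$ large, then $\nu-p-1\ge n\sqrt\epsilon/(2\log n)$. So the right side of \eqref{eq:witness} has
expectation at most $4e^6p\log n/\sqrt{n\epsilon}\le\epsilon/100$. The left side is $\epsilon$, and
Markov's inequality finishes the proof.

(iii) Now $h=\lceil(d+1)/2\rceil\le\ell-k$. Take the $(2h+1)\times(2h+1)$ matrix of part (i) for
block size one, with the deterministic start $(1,a,\cdots,a)^T$, where $a=\beta/\sqrt{2h}$. Then
$\xi_j=1/a$, and we choose $b$ and $\gamma$ as before. Adjoin $k-1$ coordinates with eigenvalue
$2\lambda$ and $p-k$ coordinates with eigenvalue $0$. Use their coordinate vectors as the other
columns of $\X$. Then $\tan\theta_k(\U_k,\X)\le\beta$, $\sigma_{k+1}^2=\gamma$, and
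$\sigma_{\ell+1}^2\le b^2$. The vector $\z$ of Lemma~\ref{lem:witness}, extended by zeros, is still
orthogonal to $\range(\K)$. So $\K$ fails.
\end{proof}

\section{Conclusions and Discussions}

We have identified the singular value that controls the gap-independent error of the block Lanczos
method. With a Gaussian start, the index $p+1$ of \cite{WZZ15} can be raised to any fraction below
one half of the Krylov dimension, and to no fraction above one half. Each additional index thus costs
about $2/p$ iterations. With a warm start it costs two iterations in the worst case, and with the
power method the index cannot be raised at all.

The results have three limitations. Our constant $C_\rho$ is exponential in $\rho^{-2}$, and we do not
know whether \eqref{eq:drandom} remains sufficient with $\rho=0$ and an absolute constant. The
warm-start bound, like that of \cite{WZZ15}, asserts the existence of a good rank $k$ subspace and does
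not concern $\widehat\M_k$. Finally, rounding errors are not considered.

\appendix

\section{Proof of Lemma~\ref{lem:cheb}}\label{app:cheb}

The polynomial $T_q$ is bounded by one on $[-1,1]$. On $[1,\infty)$ it is nondecreasing and convex,
and there
\[
\tfrac12\big(x+\sqrt{x^2-1}\big)^q\le T_q(x)\le(2x)^q .
\]
At $x=(1+r)/(1-r)$ we have $x+\sqrt{x^2-1}=(1+\sqrt r)/(1-\sqrt r)\ge e^{2\sqrt r}$. This gives (i)
and (ii).

A real polynomial of degree at most $q$ that is bounded by one on $[-1,1]$ is bounded by $T_q(x)$ at
each $x\ge1$. Apply this to $\u^T\F(y)\v/\zeta$ for unit vectors $\u,\v$, with
$x=(2y-1-\delta)/(1-\delta)\le5y/2$. This gives (iii).

\section{Analysis of Matrix Polynomials}

\begin{lemma}\label{lem:poisson}
Let $\PP$ be any real matrix polynomial, $\psi=\log^+\|\PP\|$, $r>0$, and $\kappa\in(0,1/2]$. Then
$H_r=\max_{[r,2r]}\psi$ satisfies \eqref{eq:H}.
\end{lemma}

\begin{proof}
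Fix $y\in[r,2r]$ with $\psi(y)>0$. Choose unit vectors $\u,\v$ so that the scalar polynomial
$f(z)=\u^T\PP(z)\v$ has $|f(y)|=\|\PP(y)\|$. For nonreal $z$,
\[
\log|f(z)|\le\frac1\pi\int_\RB\frac{|\mathrm{Im}\,z|}{|z-t|^2}\log|f(t)|\,dt
\le\frac1\pi\int_\RB\frac{|\mathrm{Im}\,z|}{|z-t|^2}\,\psi(t)\,dt .
\]
The first inequality holds factor by factor, since the Poisson integral of $\log|t-b|$ is
$\log\max\{|z-b|,|z-\bar b|\}$.

Let $h=\kappa r$. Since $\log|f|$ is subharmonic, $\psi(y)$ is at most its average over the disk
$|z-y|\le h$. Hence $\psi(y)\le\int\psi(t)K(t)\,dt$, where $K(t)$ is the disk average of the Poisson
kernel. The disk average of $1/|z-t|$ is at most $2/h$, so $K(t)\le2/(\pi h)\le1/(\kappa r)$ for all
$t$. If $t\notin[0,4r]$, then $|t-y|\ge\max\{r,|t|/2\}\ge2h$, and so
\[
K(t)\le\frac{4h}{\pi(t-y)^2}\le\frac{20\kappa r}{\pi(r^2+t^2)}\le\frac{7\kappa r}{r^2+t^2}.
\]
We use the first bound on $[0,4r]$ and the second one elsewhere.
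\end{proof}

\section{A Concentration Inequality}

The bounded differences inequality would give $q(\SM)$ a deviation of order $\sqrt N$, which can far
exceed $N/p$. The next lemma avoids this loss. Its proof is an induction on the coordinates, in the
manner of Maurey \cite{Maurey91} and Talagrand \cite{Talagrand95}. Adding a few independent samples is
the sprinkling device from percolation theory.

\begin{lemma}\label{lem:conc}
Let $f(\g_1,\cdots,\g_N)$ be a bounded measurable function of independent variables that changes by
at most one when one argument changes. Let $\g_i'$ be independent copies, and let $J$ contain each
index independently with probability $\kappa\in(0,1]$. Let $f^*$ be the largest value of $f$ obtained
by replacing $\g_i$ with $\g_i'$ on a subset of $J$. Then
$\log\EB e^{\kappa f}\le\kappa\,\EB f^*$.
\end{lemma}

\begin{proof}
Let $Y$ take values in an interval of length one, and let $Y'$ be an independent copy. Then
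$\EB\max\{Y,Y'\}=\EB Y+\frac12\EB|Y-Y'|\ge\EB Y+\mathrm{Var}\,Y$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
\begin{equation}\label{eq:onesite}
\log\EB e^{\kappa Y}\le\kappa\,\EB Y+\kappa^2\,\mathrm{Var}\,Y
\le\kappa\big[(1-\kappa)\EB Y+\kappa\,\EB\max\{Y,Y'\}\big].
\end{equation}

The lemma is trivial for $N=0$. For $N\ge1$, let $\varphi(\g)=\EB\,[f(\g,\cdot)]^*$, where the star and
the expectation refer to the last $N-1$ coordinates. By induction,
$\EB e^{\kappa f}\le\EB e^{\kappa\varphi(\g_1)}$. Any two values of $\varphi$ differ by at most one, so
\eqref{eq:onesite} applies to $Y=\varphi(\g_1)$ and $Y'=\varphi(\g_1')$. Given $1\notin J$, the mean of
$f^*$ is $\EB Y$. Given $1\in J$, it is at least $\EB\max\{Y,Y'\}$, because the mean of a maximum is at
least the maximum of the means. So the bracket in \eqref{eq:onesite} is at most $\EB f^*$.
\end{proof}

\section{Analysis of the Matrix Norm Error}\label{app:norm}

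\begin{proof}[Proof of Lemma~\ref{lem:extract}]
Fix $j\le p$, and let $\v=\sum_{b\le j}c_b\v_b$ be a unit vector. Then $c_b=\u_b^T\v$, so
$\sum_bc_b^2\le1$. In the sum
\[
\lambda_j-\v^T\A\v=\sum_i(\lambda_j-\lambda_i)(\u_i^T\v)^2,
\]
the terms with $i\le j$ are nonpositive, and those with $j<i\le p$ vanish. For $b\le j$ we have
$\lambda_b\ge\lambda_j$ and $I_j\subset I_b$. By the Cauchy--Schwarz inequality and \eqref{eq:trial},
the terms with $i\in I_j$ add up to at most
\[
\sum_{b\le j}\sum_{i\in I_b}(\lambda_b-\lambda_i)(\u_i^T\v_b)^2\le\epsilon/p .
\]
The remaining terms add up to at most $\epsilon$, and there are none if
$\lambda_j\ge\lambda_{p+1}+\epsilon$.

Let $r$ be the number of $j\le p$ with $\lambda_j\ge\lambda_{p+1}+\epsilon$. The vectors
$\v_1,\cdots,\v_j$ are linearly independent and lie in $\range(\K)$. So the Courant--Fischer theorem
gives $\lambda_j-\hat\lambda_j\le2\epsilon$ for all $j\le p$, and
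$\lambda_j-\hat\lambda_j\le\epsilon/p$ for $j\le r$.

For $0\le k\le r$, inequality \eqref{eq:gu} now gives $\|\M-\widehat\M_k\|^2\le\lambda_{k+1}+\epsilon$.
For $r<k\le p$, write $\widehat\M_k=\Z_k\Z_k^T\M$, where $\Z_k$ holds the first $k$ Ritz vectors. Their
spans are nested, so
\[
\|\M-\widehat\M_k\|^2\le\|\M-\widehat\M_r\|^2\le\lambda_{r+1}+\epsilon
\le\lambda_{p+1}+2\epsilon\le\lambda_{k+1}+2\epsilon .\qedhere
\]
\end{proof}

\end{document}
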